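# How Much Distance Can Be Kept from a Moving Point Cloud? Exponential Bounds under Hausdorff Obstacle Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance certificates built from point clouds guarantee safety only while the associated control problem remains feasible. We ask how much distance any controller can maintain under the environment model behind these certificates. A velocity-actuated robot with unit maximum speed moves in $\mathbb R^n$, $n\ge2$, and starts with clearance $\rho$. The obstacle boundary moves with Hausdorff speed $v\le\bar v<1$, and each scan covers it with at most $N$ points. For sufficiently frequent and accurate scans, we prove that the best worst-case distance is
$$\Theta\big(\rho N^{-1/(n-1)}\big)\,\exp\big(-\Theta(v^{n-1}N)\big),$$
with constants depending only on $n$ and $\bar v$. The controller that attains this bound also stays within $\rho$ of any nominal trajectory of speed at most $\bar v$. The converse uses point obstacles that split and merge, as the model permits, and applies even to a robot that is free to flee.

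## I. Introduction

Control Barrier Functions (CBFs) turn a safety specification into a constraint on the control input [2]. The resulting guarantee lasts as long as some admissible input satisfies the constraint. With bounded inputs and moving obstacles this is a substantive requirement, which has motivated certificates designed against maneuvering obstacles [3].

Zarabini, Di Gregorio and Notarstefano [1] construct a Gaussian Process barrier that certifies a prescribed distance $d$ from an unknown moving boundary. Their environment model has two ingredients: the obstacles have bounded speed in the Hausdorff metric, and each scan is a finite set covering the boundary. The scan size $N$ enters their calibration only through a logarithm, and feasibility of the controller is a hypothesis of their theorem. This raises a question about the model itself: *which distances can be maintained against every obstacle that it admits?*

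The closest results come from pursuit-evasion games. Chernous'ko [4] showed that an evader can keep a positive distance from finitely many slower pursuers while remaining near a given motion. Abrahamsen et al. [5] extended evasion to countably many pursuers. Ibragimov and Tursunaliev [6] bound the number of close approaches in a linear game. These arguments work through a fixed list of pursuers, each with its own trajectory.

Hausdorff motion provides no such list. Two points may merge behind the robot, after which a third may split in front of it, without the cloud ever exceeding three points. Obstacles that have been passed can therefore be reused. We are not aware of an earlier guarantee of any positive distance in this model.

This paper makes three contributions.

1. For every $v<1$, we give a controller that maintains a distance exponentially small in $N$, using only the nearest point of sufficiently accurate scans.
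2. For slow obstacles, a recursive routing strategy reduces the exponent to order $v^{n-1}N$.
3. We construct obstacles showing that both this exponent and the prefactor $N^{-1/(n-1)}$ are optimal up to constants.

Nested evasive maneuvers originate in [4], [5], and routing through a hierarchy of scales is familiar from the angel problem [7], [8]. The obstacle in our converse resembles view-dependent mesh refinement [9]. The new step is to replace the list of pursuers by a count over scales. We show that approaching the robot forces the obstacle to keep points at many different distances from it at the same instant.

Section II collects preliminaries, and Section III states the problem. Section IV presents the controller and the main theorem, which is proved in Section V. Supporting proofs are in the Appendix.

*Notation.* $B(q,r)$ is a closed Euclidean ball, $\operatorname{dist}$ is the point-to-set distance, $d_H$ is the Hausdorff distance, and $\#X$ is the cardinality of $X$. Throughout, we fix $n\ge2$ and $\bar v\in(0,1)$, and set
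$$\theta:=(1-\bar v)/20,\qquad \lambda:=1-10\theta=\bar v+10\theta .$$

## II. Preliminaries

### A. Preliminaries on Hausdorff Motion

Let $X$ be an earlier compact set and $X'$ a later one. The bound $d_H(X,X')\le\Delta$ has two halves:

- every point of $X'$ has an *ancestor* in $X$ within distance $\Delta$;
- every point of $X$ has a *descendant* in $X'$ within distance $\Delta$.

The scan-validity certificate [1, Lemma 3] needs only the first half. Our analysis needs both.

### B. Preliminaries on Escape Maneuvers

We use a polygonal version of the classical spiral around a slower pursuer (cf. [4]). Take a step $h>0$, a unit heading $e$, a center $x$, and a point $q_0\in B(x,3h)$. The associated *escape* is the polygon $q_{i+1}=q_i+he_i$, where $e_i$ is a unit vector closest to $e$ subject to
$$\langle e_i,q_i-x\rangle\ge\lambda\|q_i-x\| .$$

**Lemma 1 (Escape).** After arclength $\sigma$, the polygon is at distance at least $\lambda\sigma$ from $x$. Moreover, $e_i=e$ for all $i\ge A$, where the integer $A\ge1$ depends only on $\bar v$.

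The proof is in Appendix A.

## III. Problem Formulation: Maintaining a Certified Distance

The robot obeys $\dot p=u$ with $\|u\|\le1$ in $\mathbb R^n$. After normalizing speed, the look-ahead point of the unicycle in [1] can realize these dynamics. The obstacles form a closed set $\mathcal O(t)$ with nonempty compact boundary. We adopt the model of [1], with a uniform bound on the scan size.

**Assumption 1 (Motion).** For a known $v\in(0,\bar v]$ and all $s,t\ge0$,
$$d_H(\partial\mathcal O(t),\partial\mathcal O(s))\le v|t-s|.$$

**Assumption 2 (Coverage).** At each time $iT$, $i=0,1,\dots$, the robot receives a set $X^i\subset\partial\mathcal O(iT)$ with $\#X^i\le N$ and $d_H(X^i,\partial\mathcal O(iT))\le\delta$.

In [1], the Hausdorff speed of $\mathcal O(t)$ is bounded as well. Our guarantee does not need that bound, and our counterexamples satisfy it.

Let $X(t)$ be the latest scan at time $t$, and put $\varepsilon:=2\delta+vT$. The assumptions give
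$$d_H(X(t),X(s))\le v|t-s|+\varepsilon,\qquad d_H(X(t),\partial\mathcal O(t))\le\varepsilon. \tag{1}$$

The nominal trajectory $p_{\rm nom}$ is $\bar v$-Lipschitz and starts at $p(0)$. A *controller* is any rule that determines $p$ on $[0,t]$ from the scans and the nominal trajectory up to time $t$.

**Problem 1.** Suppose that $\operatorname{dist}(p(0),\partial\mathcal O(0))\ge\rho$. Determine the distances $d>0$ for which some controller ensures, for all admissible data and all $t\ge0$,
$$\operatorname{dist}(p(t),\partial\mathcal O(t))\ge d, \tag{2}$$
$$\|p(t)-p_{\rm nom}(t)\|\le\rho. \tag{3}$$

By (1), a distance of $d+\varepsilon$ from $X(t)$ suffices for (2).

## IV. Multiscale Safe Controller: Strategy Description and Safety Guarantee

Let $w:=\max\{v,N^{-1/(n-1)}\}$, and let $\kappa=\kappa(n,\bar v)\in(0,1]$ be the constant of Lemma 4 below. The controller runs Algorithm 1 if $w>\kappa/12$, and Algorithm 2 otherwise. Whenever the direction from $p$ to $p_{\rm nom}$ is undefined, it uses an arbitrary unit vector.

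The first algorithm is a cascade of layers with geometrically spaced periods. Set
$$L:=\lceil12A/\theta^2\rceil,\qquad K:=2N+1,\qquad h_k:=L^{k-K}\rho/4 .$$
A *$k$-slot* is an interval $[ih_k,(i+1)h_k)$ with $i=0,1,\dots$. Layer $k$ outputs a unit vector $u_k$ that is constant on each $k$-slot. A *run* of layer $k$ is a maximal interval on which $u_{k+1}$ is constant. A $k$-slot starting at time $s$ is a *contact slot* if $\operatorname{dist}(p(s),X(s))\le3h_k$.

> **Algorithm 1: Layered Escapes**
>
> 1. At the start of each $K$-slot, point $u_K$ from $p$ toward $p_{\rm nom}$.
> 2. For $k=K-1,\dots,0$, at the start $s$ of each $k$-slot:
>    - If this is a contact slot, and none of the preceding $L$ slots is a contact slot of the same run, start an escape from $p(s)$. Use step $h_k$, heading $u_{k+1}$, and a nearest point of $X(s)$ as center.
>    - Let $u_k$ be the next direction of the latest escape started in this run. If there is none, let $u_k=u_{k+1}$.
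> 3. Apply $u=u_0$.

The second algorithm exploits the fact that a slow point blocks only a thin cone of directions. Set
$$m:=\lfloor(\kappa/w)^{n-1}\rfloor,\qquad h_{\max}:=\rho/6,\qquad h_{\min}:=(d+\varepsilon)/w .$$
A call $\mathrm{Move}(b)$, made at time $t$ from $a=p(t)$, has *scale* $h=\|b-a\|$ and midpoint $\mu=(a+b)/2$. The call is *sparse* if $X(t)\cap B(a,5h)$ can be covered by one ball of radius $\kappa h$ and $m$ balls of radius $12wh$. Otherwise it is *crowded*.

A sparse call fixes such a cover, increases every radius by $6wh$, and denotes the union of the enlarged balls by $Z$. It may create a *port* at any point $q$ such that at most a fraction $\theta^n/3$ of the rays from $q$ meet $Z$. A port is a labeled waypoint that stores $(t_q,h_q,Z_q):=(t,h,Z)$.

> **Algorithm 2: Recursive Routing**
>
> Label $p(0)$ as a port with data $(0,h_{\max},\emptyset)$. Repeatedly make the *root call* $\mathrm{Move}(p+h_{\max}e)$, where $e$ is the unit vector from $p$ toward $p_{\rm nom}$. All travel is at unit speed.
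>
> $\mathrm{Move}(b)$:
> 1. If $h<h_{\min}$, travel straight to $b$ and return (*cutoff*).
> 2. If the call is crowded, call $\mathrm{Move}(\mu)$, then $\mathrm{Move}(b)$, and return.
> 3. If $b$ is a port, set $b'=b$. Otherwise create an *arrival port* $b'\in B(b,\theta h)$.
> 4. If $a$ is a port with $h_a\ge h/2$, set $a'=a$. Otherwise create a *departure port* $a'$ with $\theta h/2\le\|a'-a\|\le\theta h$, and call $\mathrm{Move}(a')$.
> 5. Choose $z\in B(\mu,\theta h)$ such that $[a',z]$ misses $Z_{a'}$ and $[z,b']$ misses $Z_{b'}$. Travel along these two segments.

To state the main result, define
$$\Phi(\gamma):=\rho\,N^{-1/(n-1)}\exp(-\gamma v^{n-1}N).$$

**Theorem 1 (Maintainable Distance).** There are constants $c,C>0$, depending only on $n$ and $\bar v$, such that the following hold for all $v\in(0,\bar v]$, $N\ge1$, $\rho,d,T>0$ and $\delta\ge0$.

1. **Safety guarantee.** If $d+2\delta+vT\le c\,\Phi(C)$, then the controller above ensures (2) and (3) for every obstacle that satisfies Assumptions 1 and 2 and has initial clearance at least $\rho$.
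2. **Converse.** If $d\ge C\,\Phi(c)$, then every controller violates (2) by time $2\rho/v$ against some such obstacle. The obstacle can be taken to have at most $N$ points at every time and to be scanned exactly. Requirement (3) is not imposed.

The proof is in Section V-D.

**Remark 1.** Consider the controller of [1], with a protected point of speed at most one. By [1, Lemma 1], the initial state is certified as soon as
$$\rho^2\ge(D_M+\delta)^2+(\log N)/\beta,$$
where $D_M$ is the inflated margin of that paper and $\beta$ is its weight parameter. An initial clearance of order $\sqrt{\log N}$ therefore suffices for the certificate. Maintaining a fixed distance $d$ requires an initial clearance exponential in $N$. If the displayed condition holds and $d\ge C\Phi(c)$, the feasibility and well-posedness hypothesis of [1, Theorem 1] must fail for some admissible obstacle.

**Remark 2.** The guarantee concerns small obstacles, since its hypothesis implies that $N$ balls of small radius $\delta$ cover the boundary. It includes $N$ points moving along individual trajectories. The converse is not claimed for that subclass.

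## V. Theoretical Analysis

Sections V-A and V-B show that a close approach forces many points into a single scan. Section V-C constructs the unfavorable obstacles, and Section V-D combines these results.

### A. Analysis of the Layered Escapes

Consider Algorithm 1, and assume that $\varepsilon\le\theta^2h_0$. On the closure of a $k$-slot that is not a contact slot, (1) gives
$$\operatorname{dist}(p(t),X(t))>3h_k-(1+\bar v)h_k-\varepsilon\ge h_k. \tag{4}$$

The next lemma shows that the lower layers together barely disturb layer $k$, however many of them there are.

**Lemma 2 (Rare Overrides).** In each $k$-slot, $k\le K$, the set where $u_0\ne u_k$ has measure at most $\theta^2h_k$. Hence, if $s$ starts a $k$-slot and $\sigma\ge\theta h_k$,
$$\Big\|\int_s^{s+\sigma}(u_0-u_k)\,dt\Big\|\le2\theta^2(\sigma+h_k)\le3\theta\sigma. \tag{5}$$

**Lemma 3 (One Point per Scale).** If $t$ lies in a contact slot of layer $k<K$, then some $x\in X(t)$ satisfies
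$$\theta^2h_k\le\|x-p(t)\|\le7h_{k+1}.$$

The proofs are in Appendices B and C.

### B. Analysis of the Recursive Routing

**Lemma 4 (Ports).** There is $\kappa=\kappa(n,\bar v)\in(0,1]$ such that, whenever $w\le\kappa/12$, all choices in Algorithm 2 can be made. Moreover, let $q$ be a port with $h_q\ge h_{\min}$. If $t\in[t_q,t_q+4h_q]$ and $p(t)\notin Z_q$, then $\operatorname{dist}(p(t),X(t))\ge d+\varepsilon$.

In the next two lemmas, $w\le\kappa/12$.

**Lemma 5 (Travel Time).** A call $\mathrm{Move}(b)$ of scale $h$ terminates at a point $b'\in B(b,\theta h)$, with $b'=b$ if $b$ is a port. It lasts at most
$$(1+8\theta)\,(h-\|b'-b\|)\le1.4h. \tag{6}$$
Its direct subcalls have scales in $[\theta h/2,\,0.6h]$.

**Lemma 6 (Bounded Depth).** There is $C_0=C_0(n,\bar v)$ such that no cutoff occurs if
$$d+\varepsilon\le w\,h_{\max}\exp(-C_0w^{n-1}N). \tag{7}$$

The proofs are in Appendices D, E and F.

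### C. Obstacles That Limit the Distance

The converse uses a wall that refines itself near the robot and coarsens elsewhere. Put $Q:=[-\rho,\rho]^{n-1}$ and $M:=(17\sqrt n/v)^{n-1}$.

**Lemma 7 (Refining Wall).** For every integer $J\ge0$, there are finite sets $Y(y)\subset\mathbb R^{n-1}$, $y\in Q$, such that
$$\#Y(y)\le(J+1)M,\qquad \operatorname{dist}(y,Y(y))\le v\rho\,2^{-J}/8,$$
$$d_H(Y(y),Y(y'))\le\tfrac v2\|y-y'\|.$$

The proof is in Appendix G. A different construction shows that the descendant half of Assumption 1 cannot be dropped.

**Proposition 1 (Vanishing Obstacles).** Suppose that Assumption 1 is weakened to
$$\sup_{x\in\partial\mathcal O(t)}\operatorname{dist}(x,\partial\mathcal O(s))\le v(t-s)\qquad(s\le t).$$
If $N\ge(1+8/v)^n$, then no controller ensures both (2) and (3) for any $d>0$, even when $p_{\rm nom}$ is constant.

The proof is in Appendix H.

### D. Proof of Theorem 1

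*Safety guarantee.* We use the inequalities
$$w\ge N^{-1/(n-1)},\qquad w^{n-1}N\le1+v^{n-1}N. \tag{8}$$

Suppose first that $w>\kappa/12$. Then $N\le(12/\kappa)^{n-1}(1+v^{n-1}N)$. For suitable $c$ and $C$, the hypothesis therefore gives $d+\varepsilon\le\theta^2h_0$.

If $\operatorname{dist}(p(t),X(t))\le h_0$, then by (4) the time $t$ lies in a contact slot of every layer $k<K$. Since $7h_{k+1}<\theta^2h_{k+2}$, the shells in Lemma 3 for $k=0,2,\dots,2N$ are disjoint. Thus $\#X(t)\ge N+1$, a contradiction. This proves (2).

Let $\eta$ be the tracking error at the start of a $K$-slot. By (5), the error at its end is at most $|\eta-h_K|+(3\theta+\bar v)h_K$. By induction, $\eta\le2h_K$ at all slot boundaries. The error therefore never exceeds $4h_K=\rho$.

Suppose now that $w\le\kappa/12$. By (8), the hypothesis implies (7) for suitable $c$ and $C$. No cutoff occurs, so all motion takes place in Step 5, and all ports have $h_q\ge h_{\min}$.

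A segment ending at a port $q$ is traversed during the call that created $q$, hence by time $t_q+1.4h_q$. The segment leaving $q$ starts immediately on arrival. It belongs to a call of scale $h\le2h_q$ and has length at most $h$. Both segments miss $Z_q$ and are completed by time $t_q+4h_q$. Lemma 4 now gives (2).

A root call changes the tracking error from $\eta$ to at most
$$|\eta-h_{\max}|+\big(\theta+\bar v(1+8\theta)\big)h_{\max}\le|\eta-h_{\max}|+h_{\max}.$$
Thus $\eta\le2h_{\max}$ between root calls, and the error is always at most $6h_{\max}=\rho$. Each root call lasts at least $(1-\theta)h_{\max}$, so the trajectory is defined for all times.

*Converse.* Take $p(0)=0$, and first suppose that $N\ge2nM$. Set
$$J:=\Big\lfloor \frac N{2nM}\Big\rfloor-1,\qquad \tau:=v\rho\,2^{-J-1},\qquad R(t):=\max\{\rho-vt/2,\,0\}.$$
For $i=1,\dots,n$, obtain $y_i(t)$ by deleting coordinate $i$ from $p(\max\{t-\tau,0\})$ and projecting onto $Q$. Let $\mathcal O(t)$ consist of a copy of $Y(y_i(t))$ in each of the $2n$ hyperplanes $x_i=\pm R(t)$. The delay $\tau$ allows the obstacle and the robot's response to be defined successively on intervals of length $\tau$.

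By Lemma 7, $\mathcal O(t)=\partial\mathcal O(t)$ has at most $N$ points and Hausdorff speed at most $v$. Its initial distance from the robot is at least $\rho$.

By continuity, $\|p(t)\|_\infty=R(t)$ at some time $t\le2\rho/v$. The robot then lies in one of the hyperplanes, with its remaining coordinates in $Q$. Hence
$$\operatorname{dist}(p(t),\mathcal O(t))\le\tau+v\rho\,2^{-J}/8<4v\rho\,2^{-N/(2nM)}.$$
Write $\xi=v^{n-1}N$. The right side equals $4\rho N^{-1/(n-1)}\xi^{1/(n-1)}e^{-c_n\xi}$ for some $c_n>0$. This is at most $C\Phi(c)$ for $c\le c_n/2$ and large $C$.

If $N<2nM$, then $\xi$ is bounded in terms of $n$, so it suffices to force a distance $O(\rho N^{-1/(n-1)})$. For $N\ge2n$, repeat the construction with a fixed set $Y$: the cell centers of a grid on $Q$ with $\lfloor(N/2n)^{1/(n-1)}\rfloor$ cells per side. For $N<2n$, a single point at distance $\rho$ suffices.

Decreasing $c$ and increasing $C$ preserves both statements, so common constants can be chosen. $\square$

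## VI. Conclusions

For a velocity-actuated robot with sufficiently frequent and accurate scans, we determined the distance that can be maintained under Hausdorff obstacle motion, up to constants in the prefactor and in the exponent. The distance decays polynomially in the scan size until $N$ reaches order $v^{-(n-1)}$, and exponentially beyond that point. The results are worst-case and theoretical. The constants are large, the commands are discontinuous, and we report no simulations. Whether a smooth barrier can attain the same distance remains open.

## Appendix

### A. Proof of Lemma 1

If $q_0=x$, the polygon is a ray and both claims are clear. Otherwise, the constraint gives $\|q_i+se_i-x\|\ge\|q_i-x\|+\lambda s$ for $s\in[0,h]$, which proves the first claim.

Let $\alpha=\arccos\lambda$, and let $\phi_i$ be the angle between $q_i-x$ and $e$. If $\phi_i\le\alpha$, then $e_i=e$ and $\phi_{i+1}\le\phi_i$, so the heading remains $e$ from then on.

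If $\phi_i>\alpha$, then $e_i$ is the radial direction rotated by $\alpha$ toward $e$. Consequently,
$$\phi_i-\phi_{i+1}\ge\sin(\phi_i-\phi_{i+1})=\frac{h\sin\alpha}{\|q_{i+1}-x\|}\ge\frac{\sin\alpha}{i+4}.$$
Choose $A$ with $\sin\alpha\sum_{i=0}^{A-1}(i+4)^{-1}>\pi$. $\square$

### B. Proof of Lemma 2

Fix a $k$-slot $I$. For $j<k$, let $E_j$ be one plus the number of escapes that layer $j$ starts in $I$. The extra one accounts for an escape already in progress. By Lemma 1, the measure in question is at most $AS$, where $S:=\sum_{j<k}E_jh_j$.

Each jump of $u_i$ is either a jump of $u_{i+1}$ or one of the first $A+1$ vertices of an escape of layer $i$. Since $u_k$ is constant on $I$, at most $1+(A+1)\sum_{j<i<k}E_i$ runs of layer $j$ meet $I$.

Consider an escape of layer $j$, started at $s\in I$, that is not the first one started within $I$ in its run. Let $G_j$ be the number of such escapes. By the starting rule, the *gap* $[s-h_{j+1},s)$ lies in $I$ and contains no contact slot of layer $j$. By (4), no layer $j'\le j$ starts an escape in this gap.

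The first halves of all these gaps are pairwise disjoint. Indeed, gaps of the same layer are disjoint. A gap of a layer $j'<j$ either ends before $s-h_{j+1}$, or ends at or after $s$ and hence starts at or after $s-h_j$. It follows that $\sum_jG_jh_j\le2h_k/L$.

We have shown that
$$E_j\le2+G_j+(A+1)\sum_{j<i<k}E_i .$$
Multiply by $h_j$, sum over $j$, and use $\sum_{j<i}h_j\le2h_i/L$ to obtain
$$S\le\frac{6h_k}L+\frac{2(A+1)}L\,S.$$
Since $L\ge4(A+1)$, this gives $AS\le12Ah_k/L\le\theta^2h_k$. Summing over $\lceil\sigma/h_k\rceil$ slots proves (5). $\square$

### C. Proof of Lemma 3

Write $h=h_k$, and let $s$ be the start of the contact slot. We first show that, for $t\in[s+\theta h,s+h]$, some $x\in X(t)$ satisfies
$$6\theta(t-s)\le\|x-p(t)\|\le(6L+3)h. \tag{9}$$

The first contact slot of a run always starts an escape. Let $s'\le s$ be the start of the latest escape in the current run. We choose a time $s_0\le s$ and a point $x_0\in X(s_0)\cap B(p(s_0),3h)$ as follows.

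- If $t-s'\le3Lh$, take $s_0=s'$, and let $x_0$ be the center of that escape.
- Otherwise, consecutive contact slots between $s'$ and $s$ start at most $Lh$ apart, because no new escape was started. One of them starts at a time $s_0$ with $t-s_0\in[Lh,2Lh]$. Let $x_0$ be a nearest point at that time. Since $s_0-s'\ge Lh\ge Ah$, the command $u_k$ is constant on $[s_0,t)$.

Put $\sigma=t-s_0$. In both cases,
$$\Big\|p(s_0)+\int_{s_0}^tu_k\,dt'-x_0\Big\|\ge\lambda\sigma .$$
This follows from Lemma 1 in the first case, and from $\sigma-3h\ge\lambda\sigma$ in the second.

By (1), $x_0$ has a descendant $x\in X(t)$ within $\bar v\sigma+\varepsilon\le(\bar v+\theta)\sigma$. Together with (5), this gives
$$6\theta\sigma\le\|x-p(t)\|\le3h+2\sigma,$$
which proves (9).

It remains to treat $t\in[s,s+\theta h)$. The initial clearance excludes $s=0$. At time $s$, some point of $X(s)$ has distance in $[6\theta h,(6L+3)h]$ from the robot. If the previous slot is a contact slot, this follows from (9). Otherwise, the nearest point has distance in $[h,3h]$ by (4). Passing to a descendant at time $t$ changes the distance by at most $(1+\bar v)\theta h+\varepsilon\le2\theta h$. In all cases the distance lies in $[\theta^2h,7Lh]$. $\square$

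### D. Proof of Lemma 4

A ball $B(x,r)$ meets at most a fraction $C_n(r/\|q-x\|)^{n-1}$ of the rays from $q$. With $C_n\ge1$, this also holds when $q$ lies in the ball. The radii of the balls forming $Z$ satisfy
$$\sum r^{n-1}\le(1.5\kappa h)^{n-1}+m(18wh)^{n-1}\le2(18\kappa h)^{n-1}.$$

The search regions in Steps 3 and 4 have at least half the volume of a ball of radius $\theta h$. Among sets of a given volume, a ball centered at $x$ maximizes the mean of $\|q-x\|^{1-n}$. Its mean over either region is therefore at most $2n(\theta h)^{1-n}$.

The mean blocked fraction is thus at most $4nC_n(18\kappa/\theta)^{n-1}$. Choose $\kappa\le1$ so that this is at most $\theta^n/3$. Both regions then contain a point at which a port can be created.

In Step 5, $B(\mu,\theta h)$ lies in both $B(a',h)$ and $B(b',h)$. The blocked rays from the two ports exclude a volume at most $(2\theta^n/3)\operatorname{vol}B(0,h)$. This is less than $\operatorname{vol}B(\mu,\theta h)$, so $z$ exists.

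Finally, let $t\in[t_q,t_q+4h_q]$ and $p(t)\notin Z_q$. Every $x\in X(t)$ has an ancestor $x_0\in X(t_q)$ within $4wh_q+\varepsilon\le5wh_q$. If $x_0\in B(p(t_q),5h_q)$, then $\|p(t)-x_0\|>6wh_q$ by the definition of $Z_q$. Otherwise, $\|p(t)-x_0\|>h_q\ge6wh_q$. For the initial port only the second case occurs. Hence $\|p(t)-x\|\ge wh_q\ge d+\varepsilon$. $\square$

### E. Proof of Lemma 5

We use induction on the least integer $i\ge0$ with $0.6^ih<h_{\min}$. The claims are immediate for a cutoff. Write $\Lambda=1+8\theta$.

A sparse call has at most one subcall, of scale in $[\theta h/2,\theta h]$, and that subcall ends exactly at $a'$. Step 5 takes at most $(1+4\theta)h$. The total duration is at most
$$\Lambda\theta h+(1+4\theta)h\le\Lambda(1-\theta)h\le\Lambda(h-\|b'-b\|).$$

In a crowded call, the first subcall has scale $h/2$ and ends at some $\mu'\in B(\mu,\theta h/2)$. The second subcall therefore has scale in $[(1-\theta)h/2,(1+\theta)h/2]$, and its endpoint $b'$ has the required properties. The total duration is at most
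$$\Lambda\big(h/2-\|\mu'-\mu\|\big)+\Lambda\big(\|b-\mu'\|-\|b'-b\|\big).$$
Since $\|b-\mu'\|\le h/2+\|\mu'-\mu\|$, this gives (6). $\square$

### F. Proof of Lemma 6

Suppose that a first cutoff occurs, at time $t^*$ and position $p^*$. Let $D$ be the number of calls enclosing it.

*Step 1: a recent crowded call at every scale.* Let $\mathcal M$ be an enclosing call, with scale $h$ and starting time $t$. We claim that some crowded call, of scale $h'\ge h_{\min}$, started at a time $t'$ with
$$h/2\le h'\le3h/2,\qquad 0\le t^*-t'\le5h'. \tag{10}$$
If $\mathcal M$ is crowded, take $\mathcal M$ itself.

Otherwise, $\mathcal M$ is sparse and made a subcall. Since no earlier cutoff occurred, its starting point $a$ is a port, and $h_a<h/2$. This excludes the initial port. It also excludes a departure port, because the robot leaves such a port without starting a new call. Thus $a$ is an arrival port, created by a sparse call $\mathcal M_0$ that ended at time $t$ and whose target was not a port.

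Starting from $\mathcal M_0$, pass to the parent for as long as the current call is the second subcall of a crowded call. This gives a chain $\mathcal M_0,\dots,\mathcal M_l$ of calls with the same target, all ending at time $t$. All except $\mathcal M_0$ are crowded. Successive scales grow by a factor of at most $2/(1-\theta)\le3$.

Since its target is not a port, $\mathcal M_l$ is either a root call or the first subcall of a crowded call. The next call to start is the next root call or the sibling of $\mathcal M_l$. Its scale is at most $1+\theta$ times that of $\mathcal M_l$. It equals or encloses $\mathcal M$, because every call takes positive time. Hence $\mathcal M_l$ has scale greater than $h/2$.

The first call in the chain with scale $h'\ge h/2$ is therefore crowded, and $h'\le3h/2$. By (6), it started at most $1.4h'+1.4h\le5h'$ before $t^*$. This proves (10).

*Step 2: counting points.* By crowdedness, the set
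$$\big(X(t')\cap B(p(t'),5h')\big)\setminus B(p^*,\kappa h')$$
cannot be covered by $m$ balls of radius $12wh'$. It therefore contains $m+1$ points with pairwise distances greater than $12wh'$.

By (1) and (10), each of these points has a descendant in $X(t^*)$ within $5wh'+\varepsilon\le6wh'\le\kappa h'/2$. The descendants are distinct, and their distances from $p^*$ lie in
$$[\kappa h'/2,\ 10.5h']\subset[\kappa h/4,\ 16h].$$

Each enclosing scale is at most $0.6$ times the previous one. A given point thus belongs to at most $C_1:=1+\log(64/\kappa)/\log(5/3)$ of these shells. It follows that $D(m+1)\le C_1N$, and so $D\le C_1(w/\kappa)^{n-1}N$.

Set $C_0:=C_1\kappa^{1-n}\log(2/\theta)$. By Lemma 5 and (7), the cutoff call has scale at least
$$h_{\max}(\theta/2)^D\ge h_{\max}e^{-C_0w^{n-1}N}\ge h_{\min},$$
a contradiction. $\square$

### G. Proof of Lemma 7

Let $r_j=\rho2^{-j}$ and $\mathcal G_j=\frac{vr_j}{4\sqrt n}\mathbb Z^{n-1}$. For $j\ge1$, assign to each $z\in\mathcal G_j$ a nearest point $\pi_j(z)\in\mathcal G_{j-1}$, called its parent. Then $\|z-\pi_j(z)\|\le vr_j/4$.

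The set $Y(y)$ contains the fixed points $\mathcal G_0\cap[-2\rho,2\rho]^{n-1}$. For each $1\le j\le J$ and $z\in\mathcal G_j\cap B(y,3r_j/2)$, it also contains
$$\pi_j(z)+\min\{1,\ 3-2\|z-y\|/r_j\}\,\big(z-\pi_j(z)\big). \tag{11}$$

Each level contributes at most $(16\sqrt n/v+1)^{n-1}\le M$ points. Every $z\in\mathcal G_j\cap B(y,r_j)$ appears at its own grid position. Taking $j=J$ gives the distance bound.

Now move the parameter along the segment from $y$ to $y'$. While present, the point (11) moves at most $(2/r_j)(vr_j/4)=v/2$ times as fast as the parameter. It can disappear only when it coincides with $\pi_j(z)$. At that moment $\pi_j(z)$ is within $7r_j/4<r_{j-1}$ of the parameter, so the parent is present at its own grid position. We then follow the parent instead.

After at most $J$ such switches, we reach a point of $Y(y')$ within $\frac v2\|y-y'\|$ of the original point. Exchanging $y$ and $y'$ proves the Hausdorff bound. $\square$

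### H. Proof of Proposition 1

Take $p_{\rm nom}\equiv0$, and suppose that (3) holds. By the standard volume bound, a ball of radius $r$ contains a $(vr/4)$-net with at most $(1+8/v)^n\le N$ points.

Start with one obstacle point at distance $\rho$ from the origin. By time $t_0=3\rho/v$, let it split and spread into a $(v\rho/2)$-net of $B(0,2\rho)$. Put $r_j=\rho2^{-j}$ and $t_{j+1}=t_j+r_j/2$. We maintain the following property: every point of $B(p(t_j),r_j)$ lies within $vr_j/2$ of $\mathcal O(t_j)$. It holds for $j=0$.

At time $t_j$, choose a $(vr_j/4)$-net of $B(p(t_j),r_j)$ with at most $N$ points. Send to each net point a copy of its nearest obstacle point, and discard all other obstacle points. The copies can arrive by time $t_{j+1}$ at speed at most $v$, so the weakened motion bound holds. Since $B(p(t_{j+1}),r_{j+1})\subset B(p(t_j),r_j)$, the property is preserved.

In particular, $\operatorname{dist}(p(t_j),\mathcal O(t_j))\le vr_j/2$. This is less than $d$ after finitely many stages, at which point the obstacle stops. $\square$

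## References

[1] D. Zarabini, S. Di Gregorio and G. Notarstefano, "Distance-certified safe control in unknown environments via spatio-temporal composition of Gaussian processes," arXiv:2611.19025, 2026.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath and P. Tabuada, "Control barrier functions: Theory and applications," in *Proc. European Control Conference*, 2019.

[3] C. K. Sah, B. Banday and J. Keshavan, "Adversarially robust geometric safety certificates for nonholonomic robots against maneuvering obstacles," arXiv:2609.37126, 2026.

[4] F. L. Chernous'ko, "A problem of evasion from many pursuers," *J. Appl. Math. Mech.*, vol. 40, 1976.

[5] M. Abrahamsen, J. Holm, E. Rotenberg and C. Wulff-Nilsen, "Escaping an infinitude of lions," arXiv:2012.11181, 2020.

[6] G. I. Ibragimov and T. G. Tursunaliev, "Evasion differential game of a faster evader from multiple pursuers," *Vestn. Udmurt. Univ. Mat. Mekh. Komp. Nauki*, vol. 36, no. 2, pp. 255–276, 2026.

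[7] M. Kutz, "Conway's angel in three dimensions," *Theoret. Comput. Sci.*, vol. 349, 2005.

[8] B. Bollobás and I. Leader, "The angel and the devil in three dimensions," *J. Combin. Theory Ser. A*, vol. 113, 2006.

[9] H. Hoppe, "View-dependent refinement of progressive meshes," in *Proc. SIGGRAPH*, 1997.
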